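# Scalarization without reflexivity: exact criteria for nonemptiness and boundedness of the solution set for monotone vector equilibrium problems with a bilinear part

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study weak vector equilibrium problems on closed convex subsets of a closed convex set $K$ in an arbitrary Banach space. The dual of the ordering cone is assumed to have a norm compact base. The objective is a fixed monotone bilinear term plus a monotone convex set-valued perturbation with the double limit property. We prove that all such problems on bounded subsets of $K$ are solvable if and only if one fixed linear scalarization solves all of them. This happens exactly when an explicit quadratic form is positive at the points of the bidual that are approximated by bounded nets in $K$ but do not belong to the space. If the barrier cone of $K$ has interior points and there are at least two criteria, positivity for every weight is necessary and sufficient for the scalarization test of nonemptiness and boundedness to be valid for all these problems. A stability theorem follows.

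**Keywords:** Equilibrium problem, Scalarization, Nonreflexive Banach space, Arens extension, Barrier cone, Stability analysis

## Background

Let $X$ and $Y$ be real Banach spaces, and let $C\subseteq Y$ be a closed convex pointed cone with $\operatorname{int}C\ne\emptyset$. Given a closed convex set $L\subseteq X$ and a map $F:L\times L\to2^Y\setminus\{\emptyset\}$, the generalized weak vector equilibrium problem asks for

$$\bar x\in L\quad\text{such that}\quad F(\bar x,y)\cap(-\operatorname{int}C)=\emptyset,\quad\forall y\in L.\tag{GWVEP}$$

Recession methods for deciding whether its solution set is nonempty and bounded were developed by Flores-Bazán and Flores-Bazán (2003), Ansari and Flores-Bazán (2006) and Zhong et al. (2011). For vector variational inequalities, Huang et al. (2014) and Fan et al. (2015) reduced the question to the linear scalarizations. Related connectedness arguments appear in Yen and Yao (2011) and Hieu (2018). Preechasilp and Wangkeeree (2016) obtained this reduction for set-valued pseudomonotone problems, assuming a compact dual base and a barrier cone with interior points.

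All these results are set in reflexive spaces, and for optimization problems some weak compactness is unavoidable (James 1964; Orihuela and Ruiz Galán 2012; Moors and White 2017). Nonsymmetric problems behave differently, as has been known since Gossez (1972). Bauschke and Borwein (1999) characterized the continuous linear monotone operators of dense type by monotonicity of the conjugate. Bauschke and Simons (1999) and Yao (2016) studied operators that remain maximal monotone over the bidual. The existence part of our work is a variant of these scalar ideas.

On the other hand, a vector problem is solvable as soon as one of its scalarizations is, and the successful weight may change with the constraint set and the perturbation. Scalar counterexamples therefore do not show what the vector problem requires. The aim of this paper is to determine exactly what replaces reflexivity when

$$F(x,y)=a(x,y-x)+G(x,y).\tag{1}$$

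Here $a$ is bilinear and monotone, $G$ is a monotone perturbation satisfying Assumption 1 below, and the base $C^{*0}$ of the dual cone is norm compact. The answer is expressed by the quadratic forms

$$Q_\xi(u)=\lim_{x\to u}\lim_{y\to u}\xi\big(a(x,y)-a(y,x)\big),\qquad u\in X^{**},\ \xi\in C^{*0},$$

where $x,y\in X$ tend to $u$ in the weak\* topology. Let $L$ range over the closed convex subsets of a fixed closed convex set $K$. Call $\xi$ definite if $Q_\xi(u)>0$ whenever $u\notin X$ is a weak\* limit of a bounded net in $K$. We prove the following.

- All problems with $L$ bounded are solvable if and only if *some* weight is definite. That weight then solves all of them (Theorem 1).
- Suppose that $\operatorname{int}(\operatorname{barr}K)\neq\emptyset$ and $\dim Y\ge2$. The scalarization test for nonemptiness and boundedness is valid for all the problems if and only if *every* weight is definite (Theorem 2).

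The main difficulty is the necessity part of Theorem 1, where one set and one linear perturbation must defeat all weights at once. Its closest precedent known to us is the converse to the Lions–Stampacchia theorem of Ernst and Théra (2009), which concerns one linear operator, not assumed monotone, on a Hilbert space. Our criteria are restricted to the form (1), and we do not treat general pseudomonotone maps.

The paper is arranged in the following way. The "Preliminaries" section contains the assumptions and the properties of $Q_\xi$. The next two sections prove Theorems 1 and 2 and give nonreflexive examples. The "Stability analysis" section deals with perturbations of the objective.

## Preliminaries

Throughout, $K\subseteq X$ is nonempty, closed and convex, and $\mathbb B$ is the closed unit ball of $X$. We fix $e\in\operatorname{int}C$ and assume that

$$C^{*0}:=\{\xi\in Y^*:\xi\ge0\text{ on }C,\ \xi(e)=1\}$$

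is norm compact. This is automatic when $\dim Y<\infty$. We also fix a bounded bilinear map $a:X\times X\to Y$ with $a(x,x)\in C$ for all $x$, and write $a_\xi=\xi\circ a$. Elements of $X^*$ act on $X^{**}$ in the canonical way.

For $G:L\times L\to2^Y\setminus\{\emptyset\}$ and $\xi\in C^{*0}$, put

$$g_\xi(x,y):=\inf_{v\in G(x,y)}\xi(v),\qquad f_\xi(x,y):=a_\xi(x,y-x)+g_\xi(x,y).$$

**Assumption 1** The pair $(L,G)$ is called *admissible* if $L\subseteq K$ is nonempty, closed and convex, and the following hold for every $\xi\in C^{*0}$.

- $(G_0)$ $G(x,x)=\{0\}$, and $G$ is bounded on bounded sets.
- $(G_1)$ $g_\xi(x,y)+g_\xi(y,x)\le0$.
- $(G_2)$ $tG(x,y)+(1-t)G(x,y')\subseteq G(x,ty+(1-t)y')+C$ for $t\in[0,1]$.
- $(G_3)$ $g_\xi(x,\cdot)$ is lower semicontinuous, and $g_\xi(\cdot,y)$ is upper semicontinuous on segments.
- $(G_4)$ For bounded sequences, $\lim_n\lim_m g_\xi(x_n,y_m)=\lim_m\lim_n g_\xi(x_n,y_m)$ whenever both sides exist.

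**Remark 1** Condition $(G_4)$ is the double limit property of Grothendieck (1952). It holds for $G(x,y)=\{\varphi(y)-\varphi(x)\}$. It also holds for $G(x,y)=\{T(x)(y-x)\}$, with $T$ possibly nonlinear, if each map $x\mapsto\xi\circ T(x)$ sends bounded sets to relatively weakly compact sets. In particular, $G_b(x,y):=\{b(y-x)\}$ satisfies $(G_0)$–$(G_4)$ for every bounded linear $b:X\to Y$.

Let $S_W(L,G)$ be the solution set of (GWVEP) for the map (1), and let

$$S_\xi(L,G):=\{x\in L:f_\xi(x,y)\ge0,\ \forall y\in L\}.$$

By $(G_2)$, the set $F(x,L)+C$ is convex. The next lemma therefore follows by separation, without reflexivity.

**Lemma 1** (Preechasilp and Wangkeeree 2016, Lemma 7) *For every admissible pair, $S_W(L,G)=\bigcup_{\xi\in C^{*0}}S_\xi(L,G)$.*

The following standard facts apply, in particular, to each $f_\xi$.

**Lemma 2** (see Bianchi and Schaible 1996) *Let $L$ be nonempty, closed and convex. Let $f:L\times L\to\mathbb R$ satisfy $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$. Assume that $f$ is convex and lower semicontinuous in its second variable, and upper semicontinuous on segments in its first.*

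1. *$f(x,y)\ge0$ for all $y\in L$ if and only if $f(y,x)\le0$ for all $y\in L$.*
2. *Such a point $x$ exists if $L$ is compact.*
3. *If $\|x\|<r$ and $f(x,\cdot)\ge0$ on $L\cap r\mathbb B$, then $f(x,\cdot)\ge0$ on $L$.*

Following Arens (1951), extend $a_\xi$ to $X^{**}\times X^{**}$ by

$$a_\xi(u,v):=\lim_{x\to u}\lim_{y\to v}a_\xi(x,y),$$

with weak\* limits over $x,y\in X$. The extension is bilinear and has the same norm. It is weak\* continuous in $u$ for every $v$, and in $v$ when $u\in X$. Define

$$Q_\xi(u,v):=a_\xi(u,v)-\lim_{y\to v,\ y\in X}a_\xi(u,y),\qquad Q_\xi(u):=Q_\xi(u,u).$$

This agrees with the formula in the "Background" section. The bilinear form $Q_\xi$ has norm at most $2\|a_\xi\|$, and it vanishes if either argument belongs to $X$.

For bounded $u,v$, the functions $\xi\mapsto a_\xi(u,v)$ are equi-Lipschitz. Since $C^{*0}$ is compact, these limits are uniform in $\xi$ along bounded nets.

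**Definition 1** Put

$$K^\sharp:=\Big(\bigcup_{r>0}\overline{K\cap r\mathbb B}^{\,w^*}\Big)\setminus X .$$

A weight $\xi\in C^{*0}$ is *definite* if $Q_\xi(u)>0$ for every $u\in K^\sharp$.

If $X$ is reflexive, then $K^\sharp=\emptyset$ and every weight is definite.

**Lemma 3** *Let $D\subseteq X$ be bounded and convex, and let $u\in\overline D^{\,w^*}$. There is a net $p_\alpha\in D$ converging weak\* to $u$ such that*

$$a_\xi(p_\alpha,p_\alpha-u)\to-\tfrac12Q_\xi(u)\quad\text{uniformly in }\xi.$$

*Consequently, $Q_\xi(u)\le2a_\xi(u,u)$ for all $u\in X^{**}$.*

*Proof* Fix a convex weak\* neighborhood $V$ of $u$, an integer $N$ and $\eta>0$. Choose $x_1,\dots,x_N\in D\cap V$ successively so that

$$a_\xi(u,x_n-u)+Q_\xi(u),\qquad a_\xi(x_m,x_n-u),\qquad a_\xi(x_n-u,x_m-u)\qquad(m<n)$$

all have modulus less than $\eta$ for every $\xi$. Then $a_\xi(x_m,x_n-u)$ is within $2\eta$ of $0$ if $m<n$, and within $2\eta$ of $-Q_\xi(u)$ if $m>n$. The average $p\in D\cap V$ of these points satisfies

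$$|a_\xi(p,p-u)+\tfrac12Q_\xi(u)|\le2\eta+O(1/N).$$

This gives the net. Finally, $0\le a_\xi(p_\alpha,p_\alpha)\to a_\xi(u,u)-\frac12Q_\xi(u)$. □

## Characterization of nonemptiness of the solution set

We first show that definiteness keeps limits of approximate solutions inside $X$.

**Lemma 4** *Let $(L,G)$ be admissible and let $\xi$ be definite. Suppose that $(x_\alpha)$ is a bounded net in $L$ with*

$$\limsup_\alpha f_\xi(y,x_\alpha)\le0,\quad\forall y\in L.$$

*Then all its weak\* cluster points in $X^{**}$ belong to $S_\xi(L,G)$.*

*Proof* We may assume that $x_\alpha\to u$ and $\|x_\alpha\|\le r$. Write $a_\xi=s+p$, where $s$ is skew and $p$ is symmetric and positive semidefinite. Then

$$f_\xi(x,y)=s(x,y)+h(x,y),\qquad h(x,y):=p(x,y-x)+g_\xi(x,y).$$

The function $h$ satisfies the hypotheses of Lemma 2. It also has the double limit property, because $p$ factors through a Hilbert space.

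Suppose that $u\notin X$, so that $4\eta:=Q_\xi(u)>0$. Since $s(y,u)\to2\eta$ as $y\to u$, the convex set

$$W:=\{y\in L\cap r\mathbb B:s(y,u)\ge\eta\}$$

eventually contains $x_\alpha$. For $y\in W$ we have $\limsup_\alpha h(y,x_\alpha)\le-\eta$.

Take $z_1\in W$. Given $z_1,\dots,z_n$, Lemma 2 provides $y_n\in\operatorname{co}\{z_1,\dots,z_n\}$ with $h(y_n,z_m)\ge0$ for $m\le n$. Then choose $z_{n+1}\in W$ from the net so that $h(y_i,z_{n+1})\le-\eta/2$ for $i\le n$. After passing to subsequences, the two iterated limits of $h(y_n,z_m)$ exist and differ, a contradiction.

Thus $u\in X$. Closed convex sets are weakly closed, so $u\in L$ and $f_\xi(y,u)\le0$ for every $y\in L$. Lemma 2 completes the proof. □

**Lemma 5** *If no weight is definite, there are $u_1,u_2,\ldots\in K^\sharp$, not necessarily distinct, such that every $\xi\in C^{*0}$ satisfies $Q_\xi(u_k)\le0$ for some $k$.*

*Proof* Each function $\xi\mapsto Q_\xi(u)$ is continuous and affine. Hence

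$$P:=\{\xi\in C^{*0}:Q_\xi\ge0\text{ on }K^\sharp\}$$

is compact and convex. By the Lindelöf property, its complement is covered by countably many sets $\{\xi:Q_\xi(u)<0\}$ with $u\in K^\sharp$.

If $P\neq\emptyset$, take a dense sequence $(\xi_n)$ in $P$ and put $\xi_0=\sum_{n\ge1}2^{-n}\xi_n$. There is $u\in K^\sharp$ with $Q_{\xi_0}(u)\le0$. This forces $Q_{\xi_n}(u)=0$ for every $n$, so $Q_\xi(u)=0$ throughout $P$. □

We can now state the main result.

**Theorem 1** *Under the standing assumptions on $K$, $C$ and $a$, the following statements are equivalent.*

(i) *$S_W(L,G)\ne\emptyset$ for every admissible pair with $L$ bounded.*

(ii) *$S_W(L,G_b)\ne\emptyset$ for every nonempty bounded closed convex $L\subseteq K$ and every bounded linear $b:X\to Y$.*

(iii) *There is one $\xi\in C^{*0}$ such that $S_\xi(L,G)\ne\emptyset$ for every admissible pair with $L$ bounded.*

(iv) *Some weight is definite.*

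*Every definite weight has the property in* (iii).

*Proof* Let $\xi$ be definite and let $L$ be bounded. For each nonempty finite $D\subseteq L$, Lemma 2 gives $x_D\in\operatorname{co}D$ with $f_\xi(y,x_D)\le0$ for $y\in D$. Lemma 4, applied to the net $(x_D)$, shows that $S_\xi(L,G)\neq\emptyset$. Together with Lemma 1, this proves (iv) ⇒ (iii) ⇒ (i) ⇒ (ii).

Now assume that no weight is definite. We construct a counterexample to (ii). A translation of $K$ only changes the linear perturbation, and $a$ may be multiplied by a positive constant. We therefore assume that $0\in K$ and $\|a_\xi\|\le1$ for all $\xi$.

Take $u_k$ from Lemma 5. Choose $R_k$ with $u_k\in\overline{K\cap R_k\mathbb B}^{\,w^*}$, and put $\rho_k(\xi):=Q_\xi(u_k)$.

The set $L$ will be a sum of small infinite simplices, each running toward a multiple of some $u_k$. If $\rho_k(\xi)\le0$, the mass of a solution is pushed along such a simplex toward a point outside $X$. Simplices of different types could hold each other back. We prevent this with extra vertices, called switches, that turn simplices off according to the value of $\xi$.

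*Step 1. The indices.* Put $c_j=4^{-j}$. Let $k:\mathbb N\to\mathbb N$ take every value infinitely often, and call $k(j)$ the type of block $j$. We distribute the indices $n=1,2,\dots$, in increasing order, among blocks $I_1,I_2,\dots$, and attach a function $\pi_n$ on $C^{*0}$ to each index. This is done in rounds. Round $j$ consists of three operations, in the following order.

- The next $k(j)$ indices are the *switches* of $I_j$. Their functions are $\rho_q-2c_j$ for $1\le q<k(j)$, and $2c_j-\rho_{k(j)}$.
- A number $w_j>0$ is chosen, and we put $U_j:=w_ju_{k(j)}$.
- Each block $I_i$ with $i\le j$ receives one *delay index*, with function $\frac12c_{j+1}-\rho_{k(i)}$.

An index $n\in I_i$ from round $j$ satisfies $i\le j\le n$.

*Step 2. The vectors.* Start with $\sigma_0=1$ and $b_0=0$. When $w_j$ is to be chosen and $n$ is the last index treated, we require

$$w_j(1+R_{k(j)})\le2^{-j-1}\sigma_n.$$

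An index $n\in I_i$ from round $j$ is treated as follows. All inequalities are required for every $\xi\in C^{*0}$.

(a) Choose $y_n\in Y$ with $|\xi(y_n)-\pi_n(\xi)|\le c_{j+1}/100$. This is possible because $\xi(e)=1$ and the limits defining $Q_\xi$ are uniform in $\xi$. Choose $r_n>0$ with

$$r_n\big(1+\|y_n\|+\max|\pi_n|\big)\le2^{-n-1}\sigma_{n-1},$$

and put $\theta_n:=c_{j+1}r_n/100$.

(b) Choose a unit vector $z_n\in\operatorname{span}K$ such that

$$\xi(b_{n-1}z_n),\qquad a_\xi(v_m,z_n)\ \ (m<n),\qquad a_\xi(U_q,z_n)\ \ (U_q\text{ already defined})$$

have modulus at most $2^{-n-1}\theta_n$. The functionals involved form a compact subset of $X^*$, and $\operatorname{span}K$ is infinite dimensional. So it suffices to annihilate a sufficiently fine finite net of them. Take $z_n^*\in X^*$ with $\|z_n^*\|=z_n^*(z_n)=1$, and set

$$b_n:=b_{n-1}+r_nz_n^*(\cdot)y_n .$$

(c) Since $\operatorname{span}K=\mathbb R_+(K-K)$ and $0\in K$, there are $o_n\in K\cap\mathbb B$ and $t_n\in(0,\theta_n]$ with $o_n+2^{n+1}t_nz_n\in K$. Put

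$$\sigma_n:=\theta_nt_n,\qquad\varepsilon_n:=r_nt_n .$$

(d) Define

$$v_n:=p_n+t_nz_n,\qquad d_n:=p_n-U_i,$$

where $p_n=0$ for a switch. For a delay index, choose $p_n\in w_i(K\cap R_{k(i)}\mathbb B)$ so that the following numbers have modulus at most $2^{-n-1}\sigma_n$:

$$\begin{gathered}
a_\xi(v_m,d_n),\quad a_\xi(d_n,d_m),\quad h_m(d_n)\qquad(m<n),\\
(\xi\circ b_n)(d_n),\qquad a_\xi(d_n,z_m)\quad(m\le n),\\
a_\xi(v_n,d_n)+\tfrac12Q_\xi(U_i),\qquad a_\xi(U_q,d_n)+Q_\xi(U_q,U_i)\quad(q\le j).
\end{gathered}$$

Each of them tends to zero, uniformly in $\xi$, when $p_n$ runs along the net of Lemma 3 for $U_i$.

(e) Choose $h_n\in X^*$ vanishing on $v_1,\dots,v_n$, with

$$h_n(u_{k(i)})=1,\qquad\|h_n\|\le2/\operatorname{dist}(u_{k(i)},X).$$

This is possible because the norm of $u_{k(i)}$ on the annihilator of a finite dimensional subspace of $X$ equals its distance from that subspace. Such triangular systems go back to James (1964).

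The operators $b_n$ converge in norm to an operator $b$. For $n$ in round $j$,

$$\sigma_n\le t_n\le\theta_n\le r_n\le2^{-n-1}\sigma_{n-1},\qquad c_{j+1}\varepsilon_n=100\sigma_n,\qquad\|\xi\circ(b-b_n)\|\le2^{-n-1}\sigma_n.\tag{2}$$

If $n=0$, or if $n$ is treated before $w_i$ is chosen, then

$$\|U_i\|\le2^{-i-1}\sigma_n,\qquad\|p_m\|\le2^{-i-1}\sigma_n\quad(m\in I_i).\tag{3}$$

In particular, $\|v_m\|\le2^{-i}$ and $\|d_m\|\le2^{-i}$ for $m\in I_i$.

*Step 3. The problem.* Let $M\subseteq\mathbb B$ be the closure of the set of sums $\sum_ix_i$ with $x_i\in\operatorname{co}\{v_n:n\in I_i\}$. Put

$$o:=\sum_n2^{-n-1}o_n,\qquad L:=o+M,\qquad\tilde b:=b-a(o,\cdot).$$

The set $L$ is bounded, closed and convex. If $\lambda_n$ are the coefficients of one of these sums, then

$$o+\sum_n\lambda_nv_n=\sum_n2^{-n-1}\big(o_n+2^{n+1}\lambda_nt_nz_n\big)+\sum_i\sum_{n\in I_i}\lambda_np_n .$$

The last inner sum lies in $w_iK$, and $\sum_n2^{-n-1}+\sum_iw_i\le1$. Hence $L\subseteq K$.

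Suppose that $o+x\in S_W(L,G_{\tilde b})$. By Lemma 1 there is a weight $\xi$, fixed from now on, such that $x$ minimizes

$$g:=a_\xi(x,\cdot)+\xi\circ b\in X^*$$

over $M$. Note that $\|g\|\le2$.

Approximate $x$ by a sequence of sums as above, and pass to a subsequence along which every coefficient converges. Denote the limits by $\lambda_n$, and put

$$\mu_i:=1-\sum_{n\in I_i}\lambda_n\ge0.$$

Let $Z$ be the closed subspace of those $\psi\in X^*$ for which $\psi(d_n)\to0$ along the delay indices. For $\psi\in Z$ we have $\psi(v_n)\to\psi(U_i)$ along $I_i$. Dominated convergence over the blocks gives

$$\psi(x)=\sum_i\Big(\mu_i\psi(U_i)+\sum_{n\in I_i}\lambda_n\psi(v_n)\Big),\qquad\psi\in Z.\tag{4}$$

By (d) and (2), $Z$ contains $\xi\circ b$ and all the functionals $h_m$, $a_\xi(v_m,\cdot)$, $a_\xi(\cdot,z_m)$ and $a_\xi(\cdot,d_m)$. Since $x$ is in the closed span of the $v_m$, it also contains $g$.

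For $n\in I_i$ put $\gamma_n:=g(v_n)-g(U_i)$, so that $\gamma_n\to0$ along $I_i$. Comparing (4) with $g(x)=\sum_i\inf_{n\in I_i}g(v_n)$, we obtain

$$\lambda_n>0\ \Rightarrow\ \gamma_n=\inf_{m\in I_i}\gamma_m\le0,\qquad\qquad\mu_i>0\ \Rightarrow\ \inf_{m\in I_i}\gamma_m=0.\tag{5}$$

*Step 4. An estimate for $\gamma_n$.* For a delay index $n\in I_i$, define

$$\tau_q(n):=\mu_q+\sum_{\substack{m\in I_q,\ m>n\\ m\text{ a delay index}}}\lambda_m+\tfrac12\lambda_n\mathbf 1_{\{q=i\}},\qquad\kappa_n:=\sum_q\tau_q(n)Q_\xi(U_q,U_i).$$

Each $\tau_q(n)$ lies in $[0,1]$ and is nonincreasing in $n$. For a switch put $\kappa_n=0$. We claim that

$$|\gamma_n-\varepsilon_n\pi_n(\xi)+\kappa_n|\le6\sigma_n.\tag{6}$$

Let $n\in I_i$ belong to round $j$, and write $\gamma_n=t_ng(z_n)+g(d_n)$.

First apply (4) to $a_\xi(\cdot,z_n)$. Apart from the term $\lambda_nt_na_\xi(z_n,z_n)$, block $q$ contributes at most $3\cdot2^{-q-1}\theta_n$ in modulus. Indeed:

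- the vertices $v_m$ with $m<n$ are covered by (b);
- if $w_q$ was chosen before $n$, use (b) for $U_q$, and use $v_m=U_q+d_m+t_mz_m$ with (b), (d) and (2) for $m\ge n$;
- if $w_q$ was chosen after $n$, use (2) and (3).

Thus $|a_\xi(x,z_n)|\le\frac52\theta_n$. By (a), (b) and (2), also $|\xi(bz_n)-r_n\pi_n(\xi)|\le\frac32\theta_n$. Consequently,

$$|t_ng(z_n)-\varepsilon_n\pi_n(\xi)|\le4\sigma_n.$$

For a switch, (3) gives $|g(d_n)|=|g(U_i)|\le\sigma_n$, which proves (6).

For a delay index, (d) and (2) give $|(\xi\circ b)(d_n)|\le\frac12\sigma_n$. Apply (4) to $a_\xi(\cdot,d_n)$. In a block $q\le j$, (d) and (2) show that, up to an error of $3\cdot2^{-q-1}\sigma_n$, this functional equals

$$0\ \text{ at }v_m\ (m<n),\qquad-\tfrac12Q_\xi(U_i)\ \text{ at }v_n,\qquad-Q_\xi(U_q,U_i)\ \text{ at }U_q\text{ and at }v_m\ (m>n).$$

For $q>j$, both the contribution of the block and $Q_\xi(U_q,U_i)$ have modulus at most $2^{-q-1}\sigma_n$, by (2) and (3). Summing over $q$ gives $|a_\xi(x,d_n)+\kappa_n|\le\frac32\sigma_n$. This proves (6).

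*Step 5. The contradiction.* Write $\rho_k=\rho_k(\xi)$, and let $l$ be the least integer with $\rho_l\le0$. Call block $j$ *active* if

$$\rho_q\ge c_j\quad(q<k(j)),\qquad\rho_{k(j)}\le3c_j .$$

Active blocks have type at most $l$, and every sufficiently late block of type $l$ is active. The types of the active blocks are nondecreasing. Indeed, if $i<j$ were active and $k(i)>k(j)$, we would have $4c_j\le c_i\le\rho_{k(j)}\le3c_j$.

If block $j$ is inactive, one of its switches $n$ has $\pi_n(\xi)<-c_j$. Then $\gamma_n\le-394\sigma_n$ by (2) and (6). Each delay index $m\in I_j$ satisfies

$$|\gamma_m|\le2(\|d_m\|+t_m)\le2\sigma_n.$$

By (5), $\lambda_m=0$ and $\mu_j=0$. Thus $\tau_j\equiv0$ for every inactive block.

We next prove the following assertion by induction over the types of the active blocks.

(∗) *If $j$ is the first active block of its type, then every block $i<j$ has $\mu_i=0$, and $\lambda_n=0$ for all $n\in I_i$ from round $j$ onward.*

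For the first active block, this has just been proved. Otherwise, let $j'$ be the first active block of the preceding active type $k'$, and assume (∗) for $j'$. It remains to treat the set $A$ of active blocks in $[j',j)$. They all have type $k'$, and $\rho_{k'}\ge c_j$ because $j$ is active.

Fix $i\in A$, and let $m$ be its delay index from round $j-1$. For $n\in I_i$ with $n\ge m$, neither the inactive blocks nor the blocks before $j'$ contribute to $\kappa_n$. By (3), the blocks $q\ge j$ contribute at most $\sigma_m$ in total modulus. The remaining part is

$$w_i\rho_{k'}\sum_{q\in A}w_q\tau_q(n),$$

which is nonincreasing in $n$. Moreover, $\varepsilon_m\pi_m(\xi)\le-50\sigma_m$, whereas $|\varepsilon_n\pi_n(\xi)|\le\sigma_m$ for $n>m$. Hence (6) gives

$$\gamma_n-\gamma_m\ge(50-1-2-12)\sigma_m=35\sigma_m\qquad(n\in I_i,\ n>m).$$

Since $\gamma_n\to0$, we also have $\gamma_m<0$. Now (5) proves (∗).

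Apply (∗) to the first active block of type $l$. It shows that $\mu_q=0$ unless $k(q)=l$. Choose a block $i$ of type $l$ so late that $\rho_q\ge3c_i$ for all $q<l$. This block is active, and its switches satisfy $\pi_n(\xi)\ge c_i$. Its delay indices satisfy $\varepsilon_n\pi_n(\xi)\ge50\sigma_n$. They also satisfy $\kappa_n\le0$, because only blocks of type $l$ contribute and $\rho_l\le0$. By (6), $\gamma_n>0$ throughout $I_i$. Hence $\mu_i=1$ by (5), and

$$w:=\sum_q\mu_qw_q>0.$$

The vector $x':=x-\sum_n\lambda_nv_n$ belongs to the closed span of the $v_n$. By (e), $h_n(x')\to0$ along $I_i$. But (4) gives $h_n(x')=w\,h_n(u_l)=w$ for every $n\in I_i$. This contradiction shows that $S_W(L,G_{\tilde b})=\emptyset$, so (ii) fails. □

The following examples show that Theorem 1 yields solvability without weak compactness, and that the order of the quantifiers in (iv) matters.

**Example 1** Let $1<p<2$, and let $X=K=J_p$ be the space of null sequences of finite $p$-variation. As for $p=2$ in James (1950), $X^{**}=X\oplus\mathbb R\mathbf 1$, and the indicators $s_n$ of $\{1,\dots,n\}$ converge weak\* to $\mathbf 1$. By the inequality of Young (1936), the form

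$$a(x,y)=\sum_n(x_n-x_{n+1})y_n$$

is bounded on $X$. It is monotone, since

$$2a(x,x)=x_1^2+\sum_n(x_n-x_{n+1})^2.$$

We have $a(s_n,s_m)=1$ for $n\le m$ and $a(s_n,s_m)=0$ otherwise. Thus $Q(x+t\mathbf 1)=t^2$. Every admissible scalar problem on a bounded set is therefore solvable, although $X$ is not reflexive.

**Example 2** Let $s$ be the skew part of the form in Example 1. Take $X=K=(J_p)^d$, $C=\mathbb R^m_+$ and symmetric $d\times d$ matrices $M^1,\dots,M^m$. The forms

$$a^i(x,y)=\sum_{q,r}M^i_{qr}\,s(x^q,y^r)$$

are skew, hence monotone. On $X^{**}/X=\mathbb R^d$ we have $Q_\xi(t)=\sum_i\xi_i\,t^\top M^it$. All admissible problems on bounded sets are solvable exactly when $\operatorname{co}\{M^1,\dots,M^m\}$ contains a positive definite matrix.

In particular, take

$$M^i=\begin{pmatrix}\cos\phi_i&\sin\phi_i\\ \sin\phi_i&-\cos\phi_i\end{pmatrix},\qquad(\phi_1,\phi_2,\phi_3)=\Big(0,\frac{2\pi}3,\frac{4\pi}3\Big).$$

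Every $t\ne0$ satisfies $t^\top M^it>0$ for some $i$. However, every combination of these matrices has trace zero. Hence some problem on a bounded set, with a linear perturbation, has no weak solution.

## Characterization of nonemptiness and boundedness of the solution set

From now on assume that

$$\operatorname{barr}K:=\{x^*\in X^*:\sup_Kx^*<\infty\}$$

has nonempty interior. The support function of $K$ is bounded near an interior point of this cone. Hence there are $\ell\in X^*$ and $c\in\mathbb R$ such that

$$\|x\|\le\ell(x)+c,\quad\forall x\in K.\tag{7}$$

For admissible pairs $(L,G_n)$ and $(L,G)$, write $G_n\to G$ if $g_{n,\xi}\to g_\xi$ uniformly in $\xi$ and uniformly on bounded subsets of $L\times L$. Let $f_{n,\xi}$ be the corresponding scalar objectives.

**Lemma 6** *Suppose that every weight is definite, $G_n\to G$, $\xi_n\to\xi$, and $S_\xi(L,G)$ is nonempty and bounded. Then $S_{\xi_n}(L,G_n)\neq\emptyset$ for all large $n$. Every sequence $x_n\in S_{\xi_n}(L,G_n)$ is bounded, and its weak\* cluster points belong to $S_\xi(L,G)$.*

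*Proof* Put $f_n=f_{n,\xi_n}$. Then $f_n\to f_\xi$ uniformly on bounded sets. Consider any points $x_n\in L$ such that

$$f_n(y,x_n)\le0,\quad\forall y\in L\cap n\mathbb B.\tag{8}$$

Suppose that $\|x_n\|\to\infty$ along a subsequence. Take $x\in S_\xi(L,G)$ and $t>0$, and put $z_n=x+t(x_n-x)/\|x_n\|$. For fixed $y\in L$ and large $n$, convexity gives

$$f_n(y,z_n)\le(1-t/\|x_n\|)f_n(y,x).$$

Thus $\limsup_nf_\xi(y,z_n)\le0$. By Lemma 4 and (7), there is $z\in S_\xi(L,G)$ with $\ell(z)\ge\ell(x)+t$. For large $t$ this contradicts boundedness.

Every sequence satisfying (8) is therefore bounded, and Lemma 4 locates its cluster points. This proves the second assertion.

For large $n$, Theorem 1 gives a solution $x_n$ of the scalar problem for $f_n$ on $L\cap n\mathbb B$. These points satisfy (8), so eventually $\|x_n\|<n$. By Lemma 2, they are then solutions on $L$. □

We use the recession cones

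$$R^\xi:=\{d\in X:y+td\in L\text{ and }f_\xi(y,y+td)\le0,\ \forall y\in L,\ t>0\}.$$

**Theorem 2** *In addition to the standing assumptions, let $\operatorname{int}(\operatorname{barr}K)\ne\emptyset$ and $\dim Y\ge2$. The following statements are equivalent.*

(i) *Every weight is definite.*

(ii) *For every admissible pair, $S_W(L,G)$ is nonempty and bounded if and only if $S_\xi(L,G)$ is nonempty and bounded for every $\xi\in C^{*0}$.*

(iii) *The equivalence in* (ii) *holds for all admissible pairs of the form $(L,G_b)$.*

*If these statements hold and $(L,G)$ is admissible with $G(x,y)=\{\varphi(y)-\varphi(x)\}$, then $S_W(L,G)$ is nonempty and bounded if and only if $\bigcup_{\xi\in C^{*0}}R^\xi=\{0\}$.*

*Proof* (i) ⇒ (ii). If all scalar solution sets are nonempty and bounded, their union is bounded by Lemma 6 and the compactness of $C^{*0}$.

For the converse we use the connectedness argument of Preechasilp and Wangkeeree (2016). If $S_W(L,G)$ is nonempty and bounded, then $\{\xi:S_\xi(L,G)\neq\emptyset\}$ is nonempty by Lemma 1, closed by Lemma 4 and open by Lemma 6. It is therefore the whole convex set $C^{*0}$.

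(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Suppose that $\xi$ is not definite. Apply Theorem 1 to the scalar form $a_\xi$. It gives a nonempty bounded closed convex $L\subseteq K$ and $z\in X^*$ for which the problem with objective $a_\xi(x,y-x)+z(y-x)$ has no solution.

Since $C$ is pointed and $\dim Y\ge2$, there is another weight $\xi'$, and $\xi,\xi'$ are linearly independent. Fix $x_0\in L$ and choose a bounded linear $b$ with

$$\xi\circ b=z,\qquad\xi'\circ b=-a_{\xi'}(x_0,\cdot).$$

Then $x_0\in S_W(L,G_b)\subseteq L$, but $S_\xi(L,G_b)=\emptyset$. This contradicts (iii).

For the last assertion, it suffices to show that $S_\xi(L,G)$ is nonempty and bounded exactly when $R^\xi=\{0\}$. By Lemma 2, $S_\xi(L,G)$ is the intersection of the closed convex sets

$$H_y:=\{x\in L:f_\xi(y,x)\le0\},\qquad y\in L.$$

Every $d\in R^\xi$ is a recession direction of each $H_y$. Hence $R^\xi=\{0\}$ if the intersection is nonempty and bounded.

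Suppose instead that the intersection is empty or unbounded. By Theorem 1 and Lemma 2, there are $x_n\in L$ with $\|x_n\|\to\infty$ such that each $H_y$ eventually contains $x_n$. Let $d$ be a weak\* cluster point of $x_n/\|x_n\|$. By (7), $\ell(d)\ge1$.

The function $\xi\circ\varphi$ has a continuous affine minorant, with linear part $\chi$. Dividing $f_\xi(y,x_n)\le0$ by $\|x_n\|$ and passing to the limit gives

$$a_\xi(y,d)+\chi(d)\le0,\quad\forall y\in L.$$

Put $y=x_n$ and divide by $\|x_n\|$ once more. We obtain $a_\xi(d,d)\le0$, so $Q_\xi(d)\le0$ by Lemma 3.

For $y\in L$ and $t>0$, the point $y+td$ is a weak\* cluster point of the bounded sequence $y+t(x_n-y)/\|x_n\|$, which eventually lies in $H_y$. Since $Q_\xi(y+td)=t^2Q_\xi(d)\le0$, definiteness forces $d\in X$. Then $y+td\in H_y$, and so $0\ne d\in R^\xi$. □

**Remark 2** If $X$ is reflexive, (i) is automatic and $(G_4)$ is never used. In that case (ii) is a monotone version of Theorem 3 of Preechasilp and Wangkeeree (2016).

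The next example applies Theorem 2 to a classical positive cone.

**Example 3** Let $X=\ell^1$ and $K=\ell^1_+$, so that $\operatorname{int}(\operatorname{barr}K)\ne\emptyset$. Consider the monotone Volterra form

$$V(x,y)=\sum_{k\le n}x_ky_n,$$

whose skew part is a multiple of the operator of Gossez (1972). Every $u\in K^\sharp$ has the form $x+\nu$, where $x\in K$ and $\nu\ne0$ is a positive finitely additive measure on $\mathbb N$ vanishing on finite sets. We have

$$V(\nu,\nu)=\nu(\mathbb N)^2,\qquad V(\nu,y)=0\quad(y\in X).$$

Take $C=\mathbb R_+^m$ with $m\ge2$, and $a=(\alpha_1V,\dots,\alpha_mV)$ with $\alpha_i\ge0$. Then

$$Q_\xi(u)=\nu(\mathbb N)^2\sum_i\xi_i\alpha_i .$$

Thus the statements of Theorem 1 hold exactly when some $\alpha_i$ is positive. Those of Theorem 2 hold exactly when all $\alpha_i$ are positive.

## Stability analysis

The condition in Theorem 2 also gives persistence of solutions under perturbations of $G$, together with upper convergence of the solution sets in the weak topology.

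**Theorem 3** *In addition to the standing assumptions, let $\operatorname{int}(\operatorname{barr}K)\neq\emptyset$ and let every weight be definite. Suppose that $(L,G_n)$ and $(L,G)$ are admissible, $G_n\to G$, and $S_W(L,G)$ is nonempty and bounded. Then the following statements hold.*

(i) *There are $N$ and $r$ such that $\emptyset\ne S_\xi(L,G_n)\subseteq r\mathbb B$ for all $n\ge N$ and all $\xi\in C^{*0}$. In particular, $\emptyset\ne S_W(L,G_n)\subseteq r\mathbb B$ for $n\ge N$.*

(ii) *Every sequence $x_n\in S_W(L,G_n)$ has a subsequence converging weakly to a point of $S_W(L,G)$.*

(iii) *$S_W(L,G)$ is weakly compact.*

*Proof* By Lemmas 1, 4 and 6, as in the proof of Theorem 2, every $S_\xi(L,G)$ is nonempty and bounded.

If (i) failed, we could pass to a subsequence and find weights $\xi_n\to\xi$ such that the sets $S_{\xi_n}(L,G_n)$ are all empty, or contain points whose norms tend to infinity. Lemma 6 excludes both possibilities.

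For (ii), choose $\xi_n$ with $x_n\in S_{\xi_n}(L,G_n)$, and pass to a subsequence with $\xi_n\to\xi$. By Lemma 6, this subsequence is bounded and all its weak\* cluster points lie in $S_\xi(L,G)\subseteq X$. It is therefore relatively weakly compact, and the Eberlein–Šmulian theorem gives (ii).

Taking $G_n=G$ in (ii), the same theorem gives (iii). □

## Conclusions

For monotone vector equilibrium problems of the form (1), with admissible perturbations and a norm compact dual base, the forms $Q_\xi$ determine exactly when reflexivity can be dispensed with. Solvability of all such problems on bounded closed convex subsets of $K$ is equivalent to the existence of one definite weight. When the barrier cone of $K$ has interior points and there are at least two criteria, the scalarization test for nonemptiness and boundedness is valid for all the problems exactly when every weight is definite. The construction in Theorem 1 uses the bilinearity of $a$. Whether a single weight always suffices for an arbitrary nonlinear monotone principal part is not settled here.
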